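# The weakest and the strongest closedness conditions for maximal monotonicity via representative functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ and $T$ be maximal monotone operators on reflexive Banach spaces and let $A$ be a linear continuous mapping such that $S+A^*TA$ has nonempty domain. Every representative function of $S\times T$ yields a closedness condition which implies that $S+A^*TA$ is maximal. Boţ, Csetnek and Wanka asked how the conditions coming from pairs of representative functions of $S$ and $T$ are related. We show that the whole family has an explicit weakest member, which can hold when the condition fails for every pair. In Hilbert spaces this member, applied to a Yosida-type regularization of the data, is necessary and sufficient for maximality. At the other end, outside an explicitly described rigid case, all members hold together if and only if an interior-point condition holds. The latter is the classical one whenever $D(T)-A(D(S))$ spans a closed subspace. Finally, the four conditions written with the Fitzpatrick functions and their conjugates are logically independent, even for subdifferentials in finite dimensions.

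**Key Words.** maximal monotone operator, representative function, Fitzpatrick function, closedness condition, interior-point condition

**AMS subject classification.** 47H05, 46N10, 49N15

## 1 Introduction

Since Rockafellar's sum theorem ([21]), much work has gone into constraint qualifications for the maximality of $S+A^*TA$. Here $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ are maximal monotone, $A:X\to Y$ is linear and continuous, and $X,Y$ are reflexive Banach spaces. Without reflexivity even Rockafellar's condition is insufficient ([24], [2]).

We are concerned with two kinds of conditions. The generalized interior-point conditions ([18], [20], [22]) depend only on $A$ and the domains of the operators. The closedness conditions originate in convex duality ([9], [12]) and were transferred to monotone operators in [6], [7] and [17] by means of the Fitzpatrick function. Boţ, Csetnek and Wanka ([4]) proved that any pair $(f_S,f_T)$ of representative functions can be used instead, and that each resulting condition $CQ(f_S,f_T)$ follows from the interior-point condition. They asked how these conditions are related, in particular those built from the Fitzpatrick functions and their conjugates.

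Behind this question lie two others: how far does the closedness method reach, and what remains of it if the choice of the representatives is not allowed to matter? Later papers, such as [3] and [8], work with fixed representatives. For the solvability of a single inclusion there is a pointwise closedness criterion which does not depend on them ([5]). We know of no earlier answer to the question in [4].

Our approach is to admit all representative functions $f$ of the product operator $S\times T$, and not only those of the form $f_S\oplus f_T$. The corresponding conditions $CQ(f)$ are still sufficient for maximality. Assuming that $S+A^*TA$ has nonempty domain, we prove the following.

- The family has an explicit weakest member, equivalent to an inequality $(SC)$ which involves only the Fitzpatrick functions (Theorem 2). It is strictly weaker than the existence of a pair satisfying $CQ(f_S,f_T)$ (Example 1).
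- In Hilbert spaces, $S+A^*TA$ is maximal if and only if $(SC)$ holds for an explicit regularization of the data (Theorem 3). Without regularization $(SC)$ is not necessary (Examples 1 and 2).
- Outside a rigid case, all members of the family hold if and only if an interior-point condition $(IP)$ holds (Theorem 4). If $S$ and $T$ are strongly monotone and $A(D(S))\cap D(T)$ has at least two points, the pairs alone force $(IP)$ (Theorem 5). This condition is strictly weaker than the classical one in general, and coincides with it when $D(T)-A(D(S))$ spans a closed subspace.
- For the four conditions given by the Fitzpatrick functions and their conjugates, all sixteen combinations of validity and failure occur (Theorem 6).

Section 2 collects the notation and the known results that we use. Sections 3 and 4 treat the two ends of the family. Section 5 contains particular cases and examples, and Section 6 lists what remains open.

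## 2 Preliminaries

### 2.1 Elements of convex analysis

All spaces are real. We write $\delta_C$ and $\sigma_C$ for the indicator and support functions of a set $C$. Further, $\overline{\mathrm{co}}\,f$ is the largest convex lower semicontinuous minorant of $f$, and $(f\oplus g)(a,b)=f(a)+g(b)$.

Let $V$ be a reflexive Banach space. On $V\times V^*$ we put
$$c(v,v^*)=\langle v^*,v\rangle,\qquad (v,v^*)\cdot(w,w^*)=\langle v^*,w\rangle+\langle w^*,v\rangle .$$
This symmetric product identifies $V\times V^*$ with its dual. The corresponding conjugate is
$$f^@(z)=\sup_u\{z\cdot u-f(u)\},\qquad\text{that is,}\quad f^@(v,v^*)=f^*(v^*,v).$$
If $f,g$ are proper, convex and lower semicontinuous and their domains meet, then
$$\operatorname{epi}(f+g)^@=\operatorname{cl}(\operatorname{epi}f^@+\operatorname{epi}g^@),\tag{1}$$
and the closure is superfluous if $g$ is finite and continuous (see [9], [25]). By reflexivity, the closure can be taken in the norm topology.

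**Definition 1.** A set $U$ is *closed regarding* a subspace $L$ if $\operatorname{cl}(U)\cap L=U\cap L$.

### 2.2 Monotone operators

Let $M:V\rightrightarrows V^*$ be maximal monotone, with domain $D(M)$ and graph $G(M)$. Its *Fitzpatrick function* is $\varphi_M=(c+\delta_{G(M)})^@$. We also put $\psi_M=\overline{\mathrm{co}}\,(c+\delta_{G(M)})$.

**Definition 2.** A *representative function* of $M$ is a convex lower semicontinuous function $f\ge c$ with $\{f=c\}=G(M)$. The set of these functions is denoted by $\mathcal F_M$.

**Proposition 1.** ([13], [15], [20]; for (c) see [1], [11], [19])

*(a) $\varphi_M^@=\psi_M$ and $\psi_M^@=\varphi_M$.*

*(b) A convex lower semicontinuous function $f$ belongs to $\mathcal F_M$ if and only if $\varphi_M\le f\le\psi_M$. In this case $f^@\in\mathcal F_M$.*

*(c) Let $g$ be a proper lower semicontinuous sublinear function on $\mathbb R^d$, or the indicator function of a nonempty closed convex subset of $\mathbb R^d$. Then $\mathcal F_{\partial g}=\{g\oplus g^*\}$.*

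### 2.3 The family of closedness conditions

From now on $X,Y,S,T,A$ are as in the introduction. We assume that $R=S+A^*TA$ has nonempty domain, which is necessary for its maximality. Put
$$V=X\times Y,\qquad Z=V\times V^*,\qquad M=S\times T,\qquad Bx=(x,Ax).$$
Then $M$ is maximal monotone and $R=B^*MB$. We abbreviate
$$\varphi=\varphi_M=\varphi_S\oplus\varphi_T,\qquad \psi=\psi_M=\psi_S\oplus\psi_T .$$
Define $\pi:Z\to Y$ and $\iota:Y^*\to Z$ by
$$\pi((x,y),v^*)=y-Ax,\qquad \iota(y^*)=((0,0),(-A^*y^*,y^*)),$$
so that $\iota(y^*)\cdot u=\langle y^*,\pi u\rangle$. Let
$$W=\ker\pi=\operatorname{Im}(B)\times V^*,\qquad N=\operatorname{Im}(\iota)\subseteq W .$$
Our standing assumption says that $G(M)\cap W\neq\emptyset$.

The mapping $P:W\to X\times X^*$, $P(Bx,v^*)=(x,B^*v^*)$, is onto, has kernel $N$ and satisfies $Pz\cdot Pu=z\cdot u$. For a function $f$ on $Z$ let
$$Pf(w)=\inf\{f(z):z\in W,\ Pz=w\}.$$
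Thus $(Pf)^@(Pz)=(f+\delta_W)^@(z)$ for $z\in W$.

To each $f\in\mathcal F_M$ we attach the condition

$CQ(f)$: the set $U_f=\{(v,B^*v^*,r):f^@(v,v^*)\le r\}$ is closed regarding $\operatorname{Im}(B)\times X^*\times\mathbb R$.

For $f_S\in\mathcal F_S$ and $f_T\in\mathcal F_T$ we write $CQ(f_S,f_T)$ for $CQ(f_S\oplus f_T)$. This is the condition $(CQ)$ of [4]. The next statement is Corollary 2 of [4], applied to $M$ and $B$.

**Theorem 1.** ([4]) *If $CQ(f)$ holds for some $f\in\mathcal F_M$, then $R$ is maximal monotone.*

The following two lemmas are essentially known ([3], [6]).

**Lemma 1.** *Let $f\in\mathcal F_M$, $(z,r)\in Z\times\mathbb R$, and let $F$ be a closed subspace of $Y$. Then $z\cdot u-f(u)\le r$ for all $u\in\pi^{-1}(F)$ if and only if*
$$(z,r)\in\operatorname{cl}\big(\operatorname{epi}f^@+\iota(F^\perp)\times\{0\}\big).$$

**Proof.** Since $\pi$ is onto, the conjugate of $\delta_{\pi^{-1}(F)}$ is $\delta_{\iota(F^\perp)}$. Apply (1). $\square$

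**Lemma 2.** *For $f\in\mathcal F_M$ the following statements are equivalent:*

*(a) $CQ(f)$ holds;*

*(b) whenever $z\in W$, $r\in\mathbb R$ and $z\cdot u-f(u)\le r$ for all $u\in W$, there is $n\in N$ with $f^@(z+n)\le r$;*

*(c) $(Pf)^@=P(f^@)$, and the infimum defining $P(f^@)$ is attained wherever it is finite.*

**Proof.** The mapping $(v,v^*,r)\mapsto(v,B^*v^*,r)$ is linear, continuous and onto, hence open. Taking preimages under it therefore commutes with closures. The preimages of $U_f$ and $\operatorname{Im}(B)\times X^*\times\mathbb R$ are $\operatorname{epi}f^@+N\times\{0\}$ and $W\times\mathbb R$. Lemma 1 with $F=\{0\}$ now gives (a)$\Leftrightarrow$(b). The equivalence (b)$\Leftrightarrow$(c) follows from the inequalities $-\infty<(Pf)^@\le P(f^@)$, which always hold. $\square$

## 3 The weakest closedness condition

Let $\Phi=P\varphi$, that is,
$$\Phi(x,x^*)=\inf_{y^*\in Y^*}\{\varphi_S(x,x^*-A^*y^*)+\varphi_T(Ax,y^*)\}.$$
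We introduce the *sandwich condition*

$(SC)$: for every $(x,x^*)\in X\times X^*$ there is $y^*\in Y^*$ such that
$$\varphi_S(x,x^*-A^*y^*)+\varphi_T(Ax,y^*)\le\Phi^*(x^*,x).$$

By Lemma 2, $CQ(\varphi_S,\varphi_T)$ is the same statement with the larger functions $\psi_S,\psi_T$ on the left-hand side. Consider also the function
$$f_0=\overline{\mathrm{co}}\,\min\{\psi,\ \varphi+\delta_W\}.$$
It satisfies $\varphi\le f_0\le\psi$, and it is the largest representative function of $M$ which agrees with $\varphi$ on $W$.

**Theorem 2.** *The following statements are equivalent:*

*(i) $CQ(f)$ holds for some $f\in\mathcal F_M$;*

*(ii) $(SC)$ holds;*

*(iii) $CQ(f_0)$ holds.*

*Each of them implies that $S+A^*TA$ is maximal monotone.*

**Proof.** Put $k=(\varphi+\delta_W)^@$. Then $k>-\infty$ and $k(z+n)=k(z)$ for $n\in N$. Condition $(SC)$ says that for each $z\in W$ there is $n\in N$ with $\varphi(z+n)\le k(z)$.

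"(i)$\Rightarrow$(ii)" Let $z\in W$ with $k(z)<+\infty$. Since $f\ge\varphi$, we have $z\cdot u-f(u)\le k(z)$ for $u\in W$. Lemma 2 gives $n\in N$ with $f^@(z+n)\le k(z)$. It remains to note that $\varphi\le f^@$.

"(ii)$\Rightarrow$(iii)" As $f_0=\varphi$ on $W$, we have $(f_0+\delta_W)^@=k$. The definition of $f_0$ gives $f_0^@=\max\{\varphi,k\}$. For $z\in W$, the element $n$ provided by $(SC)$ therefore satisfies $f_0^@(z+n)=k(z)$. This proves statement (b) of Lemma 2.

The implication (iii)$\Rightarrow$(i) is obvious, and the last assertion is Theorem 1. $\square$

We now use Theorem 2 to obtain a converse of Theorem 1. Let $X$ and $Y$ be Hilbert spaces, identified with their duals, and put
$$\widetilde M=(M^{-1}+BB^*)^{-1}:V\rightrightarrows V .$$
This operator is maximal monotone, because $BB^*$ is monotone, continuous and everywhere defined. We call $(\mathrm{id}_X,\widetilde M,B)$ the *regularization* of the triple $(S,T,A)$.

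**Theorem 3.** *Let $X$ and $Y$ be Hilbert spaces. Then $S+A^*TA$ is maximal monotone if and only if the triple $(\mathrm{id}_X,\widetilde M,B)$ satisfies the equivalent conditions of Theorem 2.*

**Proof.** Put $\widetilde R=B^*\widetilde MB$. The relation $v^*\in\widetilde M(Bx)$ means $v^*\in M(B(x-B^*v^*))$. Hence
$$x^*\in\widetilde R(x)\iff x^*\in R(x-x^*).\tag{2}$$
It follows that $G(\mathrm{id}_X+\widetilde R)$ is the image of $G(R)$ under the linear bijection $(y,y^*)\mapsto(y+y^*,y+2y^*)$. In particular it is nonempty. This bijection maps monotone sets to monotone sets, since
$$\langle y+2y^*,y+y^*\rangle=\|y+y^*\|^2+\|y^*\|^2+\langle y^*,y\rangle .$$
If the regularization satisfies $(SC)$, then $\mathrm{id}_X+\widetilde R$ is maximal by Theorem 2. Consequently $R$ has no proper monotone extension.

Conversely, let $R$ be maximal. By (2) and Minty's theorem, $\widetilde R$ is single-valued, everywhere defined and nonexpansive. Let $\widetilde\Phi$ be the function $\Phi$ of the regularization. Since $\varphi_{\mathrm{id}}(y,y^*)=\frac14\|y+y^*\|^2$, we have
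$$\widetilde\Phi(y,\,2x-y+\widetilde Ry)\le\|x\|^2+\langle\widetilde Ry,y\rangle\qquad\forall x,y\in X .$$
Therefore, for all $x,\xi,y\in X$,
$$\widetilde\Phi^@(x,x+\xi)\ge\|x\|^2+\langle\xi,x\rangle+\langle\xi-\widetilde Ry,\,y-x\rangle .$$
Take $d=\xi-\widetilde Rx$ and $y=x+d/2$. As $\widetilde R$ is nonexpansive, the last term is at least $\frac12\|d\|^2-\frac14\|d\|^2$. For any $v^*\in\widetilde M(Bx)$ we have $B^*v^*=\widetilde Rx$, and so
$$\begin{aligned}\varphi_{\mathrm{id}}(x,x+\xi-B^*v^*)+\varphi_{\widetilde M}(Bx,v^*)&=\|x+d/2\|^2+\langle\widetilde Rx,x\rangle\\&=\|x\|^2+\langle\xi,x\rangle+\tfrac14\|d\|^2\le\widetilde\Phi^@(x,x+\xi).\end{aligned}$$
This is $(SC)$ for the regularization. $\square$

**Remark 1.** The regularization does not create interior points. Indeed,
$$D(\widetilde M)-\operatorname{Im}(B)=D(M)-\operatorname{Im}(B)=\{(x,y):y-Ax\in D(T)-A(D(S))\},$$
so the classical interior-point condition holds for both triples or for neither. The identity (2) is a standard tool in splitting methods (see [16]). A necessary and sufficient condition of another kind, the boundedness of Yosida approximations along approximate solutions, is due to Brézis, Crandall and Pazy ([10]).

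## 4 The strongest closedness condition

We next determine when all conditions $CQ(f)$ hold together. For $f\in\mathcal F_M$ consider the convex cone
$$K_f=\bigcup_{\lambda>0}\lambda\,\pi(\operatorname{dom}f)\subseteq Y .$$
We have $0\in K_\psi\subseteq K_f\subseteq K_\varphi$. The classical interior-point condition can be stated as

$(CQ^{PZ})$: $K_\psi$ is a closed linear subspace.

By Corollary 14 of [20], it is equivalent to Pennanen's condition $0\in\operatorname{ri}(A(D(S))-D(T))$ from [18], the interior being taken relative to the closed affine hull. We replace closedness of the subspace by an automatic continuity property.

$(IP)$: (a) $K_\psi=K_\varphi=:K$ is a linear subspace, and (b) a linear functional $\nu:K\to\mathbb R$ is continuous whenever there is $z\in W$ with
$$\sup_{u\in\operatorname{dom}\psi}\{z\cdot u+\nu(\pi u)-\psi(u)\}<+\infty .$$

**Proposition 2.** *$(CQ^{PZ})$ implies $(IP)$. The converse holds if the linear span of $D(T)-A(D(S))$ is closed.*

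**Proof.** Assume $(CQ^{PZ})$ and let $y^*\in K_\psi^\perp$. Then $\iota(y^*)\cdot m=0$ for $m\in G(M)$. For $u\in\operatorname{dom}\varphi$ and all $t\in\mathbb R$ this gives
$$\varphi(u)=\varphi(u+t\iota(y^*))\ge c(u)+t\langle y^*,\pi u\rangle .$$
Hence $\langle y^*,\pi u\rangle=0$. Thus $K_\varphi\subseteq K_\psi$, which proves (a).

A functional $\nu$ as in (b) is bounded above on each of the weakly compact convex sets $C_j=\pi\{u:\psi(u)\le j,\ \|u\|\le j\}$. The sets $j(C_j\cap-C_j)$ cover the Banach space $K$. By Baire's theorem one of them is a neighbourhood of $0$ in $K$, so $\nu$ is continuous.

For the converse, note that $K_\psi$ contains $D(T)-A(D(S))$ and is contained in the closed span of this set. $\square$

**Definition 3.** The triple $(S,T,A)$ is *rigid* if $\varphi(z)+\varphi(u)\ge z\cdot u$ for all $z,u\in W$, that is, if $\Phi^@\le\Phi$.

For instance, the triple is rigid if $S$ and $T$ have unique representative functions. This is the situation in the example by which [4] separates the closedness conditions from $(CQ^{PZ})$.

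**Theorem 4.** *(i) If $(IP)$ holds, then $CQ(f)$ holds for every $f\in\mathcal F_M$.*

*(ii) If the triple is not rigid and $CQ(f)$ holds for every $f\in\mathcal F_M$, then $(IP)$ holds.*

*(iii) If the triple is rigid, then $CQ(f)$ holds for every $f\in\mathcal F_M$ if and only if $CQ(\varphi_S,\varphi_T)$ holds.*

The main step is the next lemma, which we state so that it applies to pairs as well. Let either $p=1$ and $M_1=M$, or $p=2$, $M_1=S$ and $M_2=T$. Write $z=(z_1,\dots,z_p)$ for the corresponding decomposition of $z\in Z$, and put $\varphi_i=\varphi_{M_i}$, $\psi_i=\psi_{M_i}$.

**Lemma 3.** *Suppose that $CQ(f_1\oplus\dots\oplus f_p)$ holds for all $f_i\in\mathcal F_{M_i}$, and that there are $\bar z,\bar u\in W$ with*
$$\varphi_i(\bar z_i)+\varphi_i(\bar u_i)<\bar z_i\cdot\bar u_i\qquad(1\le i\le p).\tag{3}$$
*If $p=2$, suppose also that $0\in G(M)$ and $\bar u\in\{0\}\times V^*$. Then $(IP)$ holds.*

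**Proof.** In both cases $n_i\cdot\bar u_i=0$ for all $n\in N$ and all $i$. Call a sequence $(y_j^*)$ in $Y^*$ *admissible* if there are $z\in W$ and $e^j\to0$ in $Z$ such that $\varphi$ is bounded above on the points
$$z^j=z+n^j+e^j,\qquad n^j=\iota(y_j^*).$$

*Step 1. For every admissible sequence there is $n\in N$ such that*
$$n_i\cdot u_i\le\limsup_j\,n_i^j\cdot u_i\qquad\text{for all $i$ and all } u_i\in\operatorname{dom}\varphi_i .\tag{4}$$

Each sequence $(\varphi_i(z_i^j))_j$ is bounded above. For $p=2$ this is because $0\in G(M)$ gives $\varphi_i\ge0$. Replacing $z^j$ by $(1-\tau)\bar z+\tau z^j$, with $0<\tau<1$, multiplies $n^j$ by $\tau$ and does not affect the assertion. By (3) and convexity, taking $\tau$ small, we may therefore assume that there are numbers $r_i$ with
$$\varphi_i(z_i^j)\le r_i<z_i\cdot\bar u_i-\varphi_i(\bar u_i)\qquad\text{for all } i,j.\tag{5}$$

Put $\eta_j=1/j+\max_i|e_i^j\cdot\bar u_i|$ and $\varepsilon_{ij}=\eta_j-e_i^j\cdot\bar u_i$. These numbers are positive and tend to $0$ as $j\to\infty$. Define
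$$\theta_i(u_i)=\sup_j\{z_i^j\cdot u_i-r_i-\eta_j\},\qquad f_i=\max\{\varphi_i,\theta_i\}.$$
By (5) we have $\theta_i\le\varphi_i^@=\psi_i$, so $f_i\in\mathcal F_{M_i}$. Moreover $\theta_i(\bar u_i)=\sup_j\{z_i\cdot\bar u_i-r_i-\varepsilon_{ij}\}$, whence
$$f_i(\bar u_i)=z_i\cdot\bar u_i-r_i>\varphi_i(\bar u_i).\tag{6}$$

Let $f=f_1\oplus\dots\oplus f_p$ and $r=\sum_i r_i$. For $u\in W$ we have
$$f(u)\ge z^j\cdot u-r-p\eta_j\longrightarrow z\cdot u-r .$$
By Lemma 2 there is $n\in N$ with $f(u)\ge(z+n)\cdot u-r$ for all $u\in Z$. Put $\ell_i(u_i)=(z_i+n_i)\cdot u_i-r_i$. By (6), $f_i(\bar u_i)=\ell_i(\bar u_i)$. Varying one component of $\bar u$ at a time, we obtain $f_i\ge\ell_i$ for every $i$.

Fix $i$ and $u_i\in\operatorname{dom}\varphi_i$, and let $u^t=\bar u_i+t(u_i-\bar u_i)$. By (6) and convexity, $\varphi_i(u^t)<\ell_i(u^t)$ for all small $t>0$. For these $t$, the inequality $f_i\ge\ell_i$ forces
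$$0\le\theta_i(u^t)-\ell_i(u^t)=\sup_j\{ta_j-\varepsilon_{ij}\},$$
where $a_j=(n_i^j-n_i)\cdot u_i+e_i^j\cdot(u_i-\bar u_i)$.

Suppose that $a_j\le-\alpha<0$ for all $j>j_0$. The terms with $j>j_0$ are then at most $-t\alpha$, and the finitely many others are negative for small $t$. This is a contradiction. Hence $\limsup_ja_j\ge0$, which is (4).

*Step 2. For every admissible sequence and every countable set $E\subseteq K_\varphi$ there is $y^*\in Y^*$ such that*
$$\langle y^*,y\rangle\le\limsup_j\,\langle y_j^*,y\rangle\qquad\forall y\in E.\tag{7}$$

Write each $y\in E$ as a positive multiple of $\pi u^y$ with $u^y\in\operatorname{dom}\varphi$. Choose a diagonal subsequence along which all the sequences $(n_i^j\cdot u_i^y)_j$ converge in $\overline{\mathbb R}$, and apply Step 1 to it. By (4) none of the limits is $-\infty$. We can thus add the inequalities (4) over $i$. Writing $n=\iota(y^*)$, we get (7).

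*Step 3. Construction of admissible sequences.* Let $z\in W$ and $\rho\in\mathbb R$. Suppose that $\nu_j$ are linear functionals on finite-dimensional subspaces $F_j\subseteq Y$ such that
$$z\cdot u+\nu_j(\pi u)-\psi(u)\le\rho\qquad\forall u\in\pi^{-1}(F_j).\tag{8}$$
Extend $\nu_j$ to some $w_j^*\in Y^*$, and apply Lemma 1 to $\psi$, $F_j$ and $(z+\iota(w_j^*),\rho)$. We obtain $y_j^*\in w_j^*+F_j^\perp$ and $e^j\in Z$ with
$$\|e^j\|\le1/j,\qquad\varphi(z+\iota(y_j^*)+e^j)\le\rho+1 .$$
So there is an admissible sequence with $y_j^*=\nu_j$ on $F_j$.

*Step 4. Conclusion.* Suppose that $y\in K_\varphi$ and $-y\notin K_\psi$. Then $y\ne0$. Also, if $u\in\operatorname{dom}\psi$ and $\pi u=ty$, then $t\ge0$. Hence (8) holds with $F_j=\mathbb Ry$, $\nu_j(ty)=-jt$, any $z\in G(M)\cap W$ and $\rho=\varphi(z)$. The resulting admissible sequence satisfies $\langle y_j^*,y\rangle=-j$, contradicting (7). Thus $-K_\varphi\subseteq K_\psi\subseteq K_\varphi$, which proves (a).

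Let $\nu$ and $z$ be as in (b), and suppose that $\nu$ is discontinuous. Choose $y_l\in K$ with $\|y_l\|\le1$ and $\nu(y_l)\le-l$. Apply Step 3 to the restrictions of $\nu$ to $F_j=\operatorname{span}\{y_1,\dots,y_j\}$. Then (7) gives $y^*\in Y^*$ with $\langle y^*,y_l\rangle\le-l$ for all $l$, which is impossible. $\square$

**Proof of Theorem 4.** (i) Let $f\in\mathcal F_M$ and let $z,r$ be as in Lemma 2(b). The convex function
$$q(y)=\inf\{f(u)-z\cdot u+r:\pi u=y\},\qquad y\in K,$$
satisfies $0\le q(0)<+\infty$. Its domain is absorbing in $K$, because $K_f=K$. Hence $q$ is proper and its directional derivative at $0$ is finite and sublinear. The Hahn–Banach theorem gives a linear functional $\nu\le q$ on $K$, that is,
$$z\cdot u+\nu(\pi u)-f(u)\le r\qquad\forall u\in\operatorname{dom}f .$$
Since $f\le\psi$, condition $(IP)$ shows that $\nu$ is continuous. Any extension $y^*\in Y^*$ of $\nu$ satisfies $f^@(z+\iota(y^*))\le r$.

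(ii) This is Lemma 3 with $p=1$.

(iii) Assume rigidity and $CQ(\varphi)$, and let $f\in\mathcal F_M$. By Lemma 2,
$$P\psi=\Phi^@\le\Phi\le Pf\le P\psi ,$$
so $Pf=\Phi$. If $z\in W$ and $(Pf)^@(Pz)\le r$, then $CQ(\varphi)$ provides $n\in N$ with $\psi(z+n)\le r$. Since $f^@\le\psi$, this proves $CQ(f)$. The other implication is trivial. $\square$

For strongly monotone operators, the pairs considered in [4] are enough.

**Theorem 5.** *Let $S$ and $T$ be strongly monotone, and suppose that $A(D(S))\cap D(T)$ has at least two points. Then $CQ(f_S,f_T)$ holds for all $f_S\in\mathcal F_S$ and $f_T\in\mathcal F_T$ if and only if $(IP)$ holds.*

**Proof.** Sufficiency follows from Theorem 4(i). For necessity we verify the hypotheses of Lemma 3 with $p=2$.

Let $m_0\in G(M)\cap W$. Translating $G(M)$ by $-m_0$ replaces each representative function $f$ by $u\mapsto f(u+m_0)-m_0\cdot u-c(m_0)$. This affects neither $CQ(f)$ nor $(IP)$. So we may assume $0\in G(M)$, and then $\psi\ge\varphi\ge0$.

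Let $\mu>0$ be a constant of strong monotonicity for both operators. For $m=(w,w^*)\in G(M_i)$, the continuous convex function
$$(v,v^*)\mapsto(v,v^*)\cdot m-c(m)+\mu\|v-w\|^2$$
is at most $c$ on $G(M_i)$, hence at most $\psi_i$ everywhere. Adding $\langle a^*,w\rangle-\mu\|v-w\|^2$ to both sides and taking the supremum over $m$, we get
$$\varphi_i(v,v^*+a^*)\le\psi_i(v,v^*)+\langle a^*,v\rangle+\frac{\|a^*\|^2}{4\mu}\qquad\text{for all }v,v^*,a^*.\tag{9}$$

By assumption there is $m\in G(M)\cap W$ whose first component $(x',Ax')$ satisfies $Ax'\ne0$. Choose $y^*$ with $\langle y^*,Ax'\rangle>c(m)$. Put $u=((0,0),(0,y^*))$ and $\gamma=\Phi(Pu)$. Then $\gamma\ge u\cdot m-c(m)>0$, and $\gamma$ is finite by (9). By $CQ(\psi_S,\psi_T)$ and Lemma 2 there is $\bar u\in u+N\subseteq\{0\}\times V^*$ with
$$\varphi(\bar u)=\gamma=\sup_{z\in W}\{z\cdot\bar u-\psi(z)\}.$$

For $0<\varepsilon<\gamma/2$ choose $z\in W$ with $\psi(z)+\varphi(\bar u)\le z\cdot\bar u+\varepsilon$. Let $(v_1,v_2)=(x,Ax)$ be its first component. Since $\psi\ge0$, we have $\langle y^*,Ax\rangle=z\cdot\bar u\ge\gamma/2$. Hence $\|v_1\|,\|v_2\|\ge\kappa$ for some $\kappa>0$ independent of $\varepsilon$. The Young–Fenchel inequality in the other factor gives
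$$\psi_i(z_i)+\varphi_i(\bar u_i)\le z_i\cdot\bar u_i+\varepsilon\qquad(i=1,2).$$

Choose $a_i^*$ with $\|a_i^*\|=2\mu\|v_i\|$ and $\langle a_i^*,v_i\rangle=-2\mu\|v_i\|^2$, and put $\bar z_i=z_i+(0,a_i^*)$. Then $\bar z\in W$ and $\bar z_i\cdot\bar u_i=z_i\cdot\bar u_i$. By (9),
$$\varphi_i(\bar z_i)+\varphi_i(\bar u_i)\le\bar z_i\cdot\bar u_i+\varepsilon-\mu\kappa^2 .$$
For small $\varepsilon$ this gives (3). $\square$

Combining Theorems 4 and 5 with Proposition 2, we recover the classical interior-point condition from the closedness conditions.

**Corollary 1.** *Suppose that $D(T)-A(D(S))$ spans a closed subspace, as it does if $\dim Y<\infty$ or $D(T)$ has an interior point. If the triple is not rigid, then $(CQ^{PZ})$ holds if and only if $CQ(f)$ holds for every $f\in\mathcal F_M$. Under the hypotheses of Theorem 5, it holds if and only if $CQ(f_S,f_T)$ holds for every pair.*

**Remark 2.** In convex analysis, Ernst and Théra ([14]) showed that an interior-point condition becomes necessary when a sum rule is required for a whole class of functions. In Corollary 1 the operators stay fixed, and only their representatives vary between $\varphi$ and $\psi$.

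## 5 Particular cases and examples

### 5.1 The operator $A^*TA$

Let $S=0$, so that $\varphi_S=\psi_S=\delta_{X\times\{0\}}$. The epigraph of any $f\in\mathcal F_M$ is a closed convex set containing $\operatorname{epi}\psi$. It thus contains lines in all directions of the factor $X$, and is invariant under these directions. Hence $f=\varphi_S\oplus f_T$ for some $f_T\in\mathcal F_T$. In this case every member of the family comes from a pair, and Theorems 2 and 4 apply directly to the conditions $(CQ_A)$ of [4].

### 5.2 The operator $S+T$

Let $Y=X$ and $A=\mathrm{id}_X$. The three conditions singled out in Section 5 of [4] are the first three of
$$CQ(\varphi_S,\varphi_T),\quad CQ(\varphi_S,\psi_T),\quad CQ(\psi_S,\psi_T),\quad CQ(\psi_S,\varphi_T).\tag{10}$$

**Theorem 6.** *For every subset of the four conditions (10) there are subdifferentials $S,T$ of proper convex lower semicontinuous functions on $\mathbb R^{20}$ such that $S+T$ is maximal monotone and exactly the conditions in this subset hold.*

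**Proof.** Say that a function $h$ on $\mathbb R^2$ has property (m) if $h(t,\cdot)$ attains a finite minimum for some $t$.

*Step 1. Two operators on the line.* Consider the maximal monotone operators with domain $(0,\infty)$ given by
$$\alpha(y)=\log y,\qquad\beta(y)=-\frac1{y(1+y)} .$$
We claim that $\psi_\alpha$ and $\varphi_\beta$ have (m), while $\varphi_\alpha$ and $\psi_\beta$ do not.

Since $y\log y\ge-1/e$, we have $\psi_\alpha\ge-1/e=\psi_\alpha(1/e,-1)$. Next,
$$\varphi_\alpha(t,\xi)=\sup_{y>0}\{\xi y+(t-y)\log y\}$$
is infinite for $t<0$. For $t\ge0$ the supremum is attained at some $y>0$, so $\varphi_\alpha(t,\cdot)$ is finite and strictly increasing.

The function $\varphi_\beta(0,\xi)=\sup_{y>0}\{\xi y+1/(1+y)\}$ equals $1$ for $\xi\le0$ and $+\infty$ otherwise. Finally, the set $H=\{(t,\xi):t>0,\ \xi\le\beta(t)\}$ is closed and convex. The function equal to $-1+1/(2-\xi)$ on $H$ and to $+\infty$ elsewhere is convex and lower semicontinuous. It is at most $c$ on $G(\beta)$, because $(1+y)^2\le1+2y(1+y)$. Hence $\psi_\beta>-1$, and $\psi_\beta(t,\cdot)\equiv+\infty$ for $t\le0$. For $t>0$, convex combinations of the graph points over $\varepsilon$ and $1/\varepsilon$ show, as $\varepsilon\downarrow0$, that $\inf\psi_\beta(t,\cdot)=-1$. This proves the claim.

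*Step 2. Exactly one condition fails.* On $\mathbb R^5$ we use coordinates $x_0,\dots,x_4$. Let
$$C=\{(p_1,p_2,s,\tau):s\le-\tfrac12(p_1^2+p_2^2),\ s\le-e^\tau\},$$
$$L=\{(x_0,x_1,x_3,x_4):x_0=x_1,\ x_3=1,\ x_4=0\}.$$
For $\omega_1,\omega_2\in\{\alpha,\beta\}$ put $S=\omega_1\times\partial\sigma_C$, with $\omega_1$ acting on $x_0$, and $T=\omega_2\times\partial\delta_L$, with $\omega_2$ acting on $x_2$. Both operators are subdifferentials, and $(1,1,1,1,0)$ lies in both domains.

For $h_i\in\{\varphi_{\omega_i},\psi_{\omega_i}\}$ let
$$f_S=h_1\oplus(\sigma_C\oplus\delta_C),\qquad f_T=h_2\oplus(\delta_L\oplus\sigma_L),\qquad f=f_S\oplus f_T .$$
By Proposition 1(c), these are the four pairs in (10). The function $f^@$ has the same form, with $h_i^@$ in place of $h_i$.

We have $Pf(x,x^*)=+\infty$ unless $x=(x_1,x_1,x_2,1,0)$. For such $x$, put $\xi_1=x_0^*+x_1^*$ and $\xi_2=x_2^*$. Since $\sigma_C(x_1,x_2,1,0)=\frac12(x_1^2+x_2^2)$,
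$$Pf(x,x^*)=x_3^*+\tfrac12(x_1^2+x_2^2)+\inf_{(p_1,p_2,s,\tau)\in C}\{h_1(x_1,\xi_1-p_1)+h_2(x_2,\xi_2-p_2)-s\}.$$
After elimination of $\tau$, the constraints are $s\le-\frac12(p_1^2+p_2^2)$ and $s<0$. Therefore
$$Pf(x,x^*)=x_3^*+\widehat{h_1}(x_1,\xi_1)+\widehat{h_2}(x_2,\xi_2),\tag{11}$$
where
$$\widehat h(t,\xi)=\min_{p\in\mathbb R}\{h(t,\xi-p)+\tfrac12t^2+\tfrac12p^2\}.$$
When (11) is finite, the minimizers $p_1,p_2$ are unique, and the infimum over $C$ is attained unless both vanish. Moreover, $p_i=0$ exactly when $\xi_i$ minimizes $h_i(x_i,\cdot)$.

The exact form of (1), applied to $h$ and $(t,\xi)\mapsto\frac12t^2$, gives $(\widehat h)^@=\widehat{h^@}$. Now conjugate (11) at a point $(y,y^*)$. The suprema over $x_3^*$, $x_4^*$ and, for fixed $\xi_1$, over $x_0^*$ force $y=(y_1,y_1,y_2,1,0)$. What remains is
$$y_3^*+\widehat{h_1^@}(y_1,y_0^*+y_1^*)+\widehat{h_2^@}(y_2,y_2^*).$$
Thus $(Pf)^@=P(f^@)$. By Lemma 2(c) and the attainment criterion above, $CQ(f)$ fails if and only if both $h_1^@$ and $h_2^@$ have (m).

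By Step 1, for each choice of $(\omega_1,\omega_2)$ exactly one condition in (10) fails, and each of the four conditions arises in this way. The sum $S+T$ is maximal, since the other three hold.

*Step 3. Products.* For a product of such pairs, both sides of the identity in Lemma 2(c) are sums over the factors. In each factor $-\infty<(Pf)^@\le P(f^@)$, and both functions are finite on the graph of the sum. So a condition in (10) holds for the product if and only if it holds for every factor. Take one factor from Step 2 for each condition that is to fail, and zero operators on the remaining coordinates of $\mathbb R^{20}$. $\square$

### 5.3 Three examples

The first example shows that $(SC)$ is strictly weaker than the existence of a pair satisfying the condition of [4], and that it is not necessary for maximality.

**Example 1.** Let $X=\mathbb R^2$, $Y=\mathbb R^2\times\mathbb R$ and $Ax=(x,0)$. Define a sublinear lower semicontinuous function by
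$$\Gamma(x,t)=\max\Big\{-\sqrt{x_1x_2},\ \sqrt{x_1^2+t^2}-t-\sqrt{x_2t}\Big\}$$
on $\mathbb R_+^3$, and $\Gamma=+\infty$ elsewhere. Let $T$ be the partial inverse of $\partial\Gamma$ in the sense of Spingarn ([23]):
$$(x^*,t)\in T(x,s)\iff(x^*,s)\in\partial\Gamma(x,t).$$
Interchanging $s$ and $t$ preserves $c$. So $T$ is maximal monotone, and its only representative function is $\Gamma(x,t)+\Gamma^*(x^*,s)$.

The function $g=\inf_t\Gamma(\cdot,t)$ equals $-\sqrt{x_1x_2}$ on its domain $\mathbb R^2_+$. There the infimum is attained except on the ray $\Lambda=\{(x_1,0):x_1>0\}$, on which $\partial g$ is empty. Since $\Gamma^*(\cdot,0)=g^*$,
$$\varphi_T(Ax,(x^*,t))=\psi_T(Ax,(x^*,t))=\Gamma(x,t)+g^*(x^*).\tag{12}$$
Hence $A^*TA=\partial g$, which is maximal.

For $S=0$ we have $\Phi=\Phi^@=g\oplus g^*$. By (12), $(SC)$ fails at the points of $\Lambda\times\operatorname{dom}g^*$.

Now let $S=\mathrm{id}_X$. For any pair $(f_S,f_T)$, any $x\in\Lambda$ and any $\xi\in\operatorname{dom}g^*$, the infimum defining $P(f_S^@\oplus f_T^@)(x,x+\xi)$ is finite. It is not attained, since increasing $t$ in (12) lowers the value. So every condition $CQ(f_S,f_T)$ fails.

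Nevertheless $(SC)$ holds. A direct computation gives $\Phi^@(x,x+\xi)=\|x\|^2+g(x)+g^*(\xi)$, which we may assume finite. For $y^*=(\xi+a,t)$, the left-hand side of $(SC)$ is
$$\|x\|^2+\Gamma(x,t)+\big[g^*(\xi+a)-\langle a,x\rangle+\tfrac14\|a\|^2\big].$$
If $x\notin\Lambda$, take $a=0$ and a minimizing $t$. If $x\in\Lambda$, then $x\notin\partial g^*(\xi)$. So the bracket is strictly smaller than $g^*(\xi)$ for a suitable small $a$, and it suffices to take $t$ large.

The second example shows that no member of the family covers the classical theorem on relatively bounded perturbations, even for linear operators with a strongly monotone sum.

**Example 2.** Let $X=Y=L^2((0,\infty);\mathbb C)$, regarded as a real Hilbert space, and let $A=\mathrm{id}_X$. Put $Sx=x+x'$ on $H_0^1(0,\infty)$, and let $T$ be the skew-adjoint operator of multiplication by $i/(4t)$. Both are maximal monotone. Hardy's inequality gives $D(S)\subseteq D(T)$ and $\|Tx\|\le\frac12\|Sx\|$ on $D(S)$. Since the relative bound is less than $1$, the sum $S+T$ is maximal ([10]).

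We have $\varphi_T=\delta_{G(T)}$. Also $\varphi_S(y,y^*)=\frac14\|y^*+y-y'\|^2$ for $y\in H^1$, and $\varphi_S(y,y^*)=+\infty$ otherwise. Since $H^1\cap D(T)=H_0^1$,
$$\Phi(y,y^*)=\tfrac14\|y^*+y-y'-Ty\|^2\quad\text{for }y\in H_0^1,$$
and $\Phi=+\infty$ elsewhere.

Let $x(t)=t^{-i/4}e^{-t}$. Integration by parts gives $\langle y'+Ty,x\rangle=\langle y,x\rangle$ for test functions $y$. By density and Hardy's inequality, this holds for all $y\in H_0^1$. Therefore
$$\Phi^@(x,0)=\sup_{a\in X}\{\langle a,x\rangle-\tfrac14\|a\|^2\}=\|x\|^2 .$$
But $x\notin D(T)$, so $\varphi_T(x,\cdot)\equiv+\infty$. Thus $(SC)$ fails, and by Theorem 2 so does every $CQ(f)$.

The last example shows that $(IP)$ cannot be replaced by $(CQ^{PZ})$ in Theorem 5.

**Example 3.** Let $Q$ be an unbounded skew-adjoint operator on a Hilbert space $X=Y$. Take $A=\mathrm{id}_X$ and $S=T=\mathrm{id}_X+Q$. Then $\psi_S(x,x^*)=\|x\|^2+\delta_{G(S)}(x,x^*)$, and $\varphi_S(x,x^*)$ is finite exactly when $x\in D(Q^*)=D(Q)$. Hence $K_\psi=K_\varphi=D(Q)$, which is not closed.

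Let $\nu$ and $z=((x,x),(a,b))$ be as in $(IP)$(b). Testing with $u=((-y,y),(-Sy,Sy))$ shows that $2\nu(y)+\langle b-a,y\rangle-2\|y\|^2$ is bounded above on $D(Q)$. So $\nu$ is continuous. Thus $(IP)$ holds and $(CQ^{PZ})$ does not.

## 6 Some open questions

The proof of Theorem 3 relies on the nonexpansiveness of the Yosida approximation. We do not know whether a comparable regularization makes $(SC)$ necessary in every reflexive Banach space.

Theorem 2 decides when some representative function of $S\times T$ satisfies the closedness condition. By Example 1, the existence of such a function of the form $f_S\oplus f_T$ is a strictly stronger requirement, and we have no general intrinsic description of it. Likewise, Theorem 5 characterizes the validity of $CQ(f_S,f_T)$ for all pairs only under its strong monotonicity and two-point assumptions. It would be interesting to have a criterion without them.

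## References

[1] Bauschke, H.H., McLaren, D.A., Sendov, H.S. (2006): *Fitzpatrick functions: inequalities, examples and remarks on a problem by S. Fitzpatrick*, Journal of Convex Analysis 13, 499–523.

[2] Boţ, R.I. (2026): *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906.

[3] Boţ, R.I., Csetnek, E.R. (2008): *An application of the bivariate inf-convolution formula to enlargements of monotone operators*, Set-Valued Analysis 16, 983–997.

[4] Boţ, R.I., Csetnek, E.R., Wanka, G. (2007): *A new condition for maximal monotonicity via representative functions*, Nonlinear Analysis 67, 2390–2402.

[5] Boţ, R.I., Grad, S.-M. (2011): *Closedness type regularity conditions for surjectivity results involving the sum of two maximal monotone operators*, Central European Journal of Mathematics 9, 162–172.

[6] Boţ, R.I., Grad, S.-M., Wanka, G. (2007): *Maximal monotonicity for the precomposition with a linear operator*, SIAM Journal on Optimization 17, 1239–1252.

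[7] Boţ, R.I., Grad, S.-M., Wanka, G. (2007): *Weaker constraint qualifications in maximal monotonicity*, Numerical Functional Analysis and Optimization 28, 27–41.

[8] Boţ, R.I., László, S. (2012): *On the generalized parallel sum of two maximal monotone operators of Gossez type (D)*, Journal of Mathematical Analysis and Applications 391, 82–98.

[9] Boţ, R.I., Wanka, G. (2006): *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Analysis 64, 2787–2804.

[10] Brézis, H., Crandall, M.G., Pazy, A. (1970): *Perturbations of nonlinear maximal monotone sets in Banach space*, Communications on Pure and Applied Mathematics 23, 123–144.

[11] Burachik, R.S., Fitzpatrick, S. (2005): *On a family of convex functions associated to subdifferentials*, Journal of Nonlinear and Convex Analysis 6, 165–171.

[12] Burachik, R.S., Jeyakumar, V. (2005): *A new geometric condition for Fenchel's duality in infinite dimensional spaces*, Mathematical Programming 104, 229–233.

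[13] Burachik, R.S., Svaiter, B.F. (2002): *Maximal monotone operators, convex functions and a special family of enlargements*, Set-Valued Analysis 10, 297–316.

[14] Ernst, E., Théra, M. (2009): *On the necessity of the Moreau-Rockafellar-Robinson qualification condition in Banach spaces*, Mathematical Programming 117, 149–161.

[15] Fitzpatrick, S. (1988): *Representing monotone operators by convex functions*, Proceedings of the Centre for Mathematical Analysis 20, Australian National University, Canberra, 59–65.

[16] Fukushima, M. (1996): *The primal Douglas-Rachford splitting algorithm for a class of monotone mappings with application to the traffic equilibrium problem*, Mathematical Programming 72, 1–15.

[17] Jeyakumar, V., Wu, Z.Y. (2007): *A dual criterion for maximal monotonicity of composition operators*, Set-Valued Analysis 15, 265–273.

[18] Pennanen, T. (2000): *Dualization of generalized equations of maximal monotone type*, SIAM Journal on Optimization 10, 809–835.

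[19] Penot, J.-P. (2004): *A representation of maximal monotone operators by closed convex functions and its impact on calculus rules*, Comptes Rendus Mathématique 338, 853–858.

[20] Penot, J.-P., Zălinescu, C. (2005): *Some problems about the representation of monotone operators by convex functions*, The ANZIAM Journal 47, 1–20.

[21] Rockafellar, R.T. (1970): *On the maximality of sums of nonlinear monotone operators*, Transactions of the American Mathematical Society 149, 75–88.

[22] Simons, S., Zălinescu, C. (2005): *Fenchel duality, Fitzpatrick functions and maximal monotonicity*, Journal of Nonlinear and Convex Analysis 6, 1–22.

[23] Spingarn, J.E. (1983): *Partial inverse of a monotone operator*, Applied Mathematics and Optimization 10, 247–265.

[24] Yang, W. (2026): *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487.

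[25] Zălinescu, C. (2002): *Convex Analysis in General Vector Spaces*, World Scientific, Singapore.
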